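\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\anon}[2]{{#1}\,\Upsilon\,{#2}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\cP}{\#\mathrm{P}}
\newcommand{\fP}{\mathrm{FP}}

\title{Exact and approximate counting of teams under inclusion atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the data complexity of counting the subteams of a team that satisfy a fixed conjunction of inclusion atoms. The atoms may have any arity; as usual for inclusion dependencies, no variable is repeated within one side of an atom. There are three cases, and one can decide from the formula which applies. The problem is in $\fP$, or it is $\cP$-complete but has a deterministic fully polynomial approximation scheme, or it is $\cP$-complete and $\np$-hard to approximate. The approximation scheme also covers every conjunction of two anonymity atoms, whereas approximation can be $\np$-hard for three.
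\end{abstract}

\section{Introduction}

Many uses of a constraint language, such as probabilistic inference, require counting the solutions of a formula. In team semantics \cite{Vaa07} the solutions are teams, that is, sets of assignments. This article determines how hard it is to count, exactly and approximately, the subteams of a given team that satisfy a fixed set of inclusion dependencies.

The inclusion atom $\bar x\subseteq\bar y$ states that every value of $\bar x$ in a team is also a value of $\bar y$ \cite{Gal12}. It is the basic tractable atom of the area: inclusion logic captures polynomial time on ordered finite structures \cite{GH13}. Counting and enumeration of teams were studied in \cite{HKMVY19,HMMV20}. Durand, Kontinen and V\"a\"an\"anen \cite{DKV22} treat these tasks together by translating team formulas into Boolean clauses. Inclusion and anonymity atoms give dual-Horn clauses, which yields polynomial-time model checking, polynomial-delay enumeration, and membership of the counting problem in $\cP$.

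For counting, the type of the clauses gives no efficient algorithm. Counting the models of dual-Horn formulas is $\cP$-complete \cite{CH96} and as hard to approximate as $\#\textsc{Sat}$ \cite{DGJ10}. One therefore has to look at individual formulas. Classifications of individual formulas are known for decision problems, for instance for conjunctions of unary inclusion atoms \cite{HH19} and for disjunctions of two dependence atoms \cite{FKM25}. The closest counting results come from database theory. They are the dichotomies for repairs under functional dependencies \cite{LKW21} and for the probability of conjunctive queries and their unions \cite{DS12,AK22}. None of these covers inclusion dependencies.

\paragraph{Contributions of the paper.}
We prove a trichotomy for all conjunctions of inclusion atoms in which no side of an atom repeats a variable (Theorem~\ref{thm:main}). The three cases already appear with two variables:
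\begin{itemize}
\item for $xy\subseteq yx$, counting is in $\fP$;
\item for $x\subseteq y\wedge y\subseteq x$, it is $\cP$-complete but has a deterministic fully polynomial approximation scheme;
\item for $x\subseteq y$, it is $\cP$-complete and $\np$-hard to approximate.
\end{itemize}
Conjunctions that mix inclusion atoms with other atoms are not classified here.

The middle case rests on an approximation scheme for a problem on graphs of unbounded degree (Theorem~\ref{thm:net}). That problem contains the counting of edge covers, for which a scheme was known \cite{LLL14}. It also contains the counting of subgraphs with no vertex of degree one, for which we know of no earlier scheme. We use the interpolation method of Barvinok \cite{Bar16} and Patel and Regts \cite{PR17}, together with Asano contraction \cite{Asa70} after a change of basis. These tools have been applied to other degree constraints in \cite{Wag09,GLLZ21}. What we add is one zero-free region that serves all degrees and all groupings of the edges at a vertex, and a treatment of large degrees that keeps the running time polynomial.

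The hardness proofs must handle arbitrary interactions between atoms of different arities. We build the gadgets from Herwig's theorem on extending partial isomorphisms \cite{Her95}. Extension theorems of this kind were used earlier for arity hierarchies \cite{Gro96,Han14}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and gives the approximation scheme for the graph problem. Section~\ref{sec:main} states and proves the trichotomy. Section~\ref{sec:further} draws consequences for inclusion logic, probabilistic data and anonymity atoms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Teams and atoms}

Fix a finite set $U$ of variables. An \emph{assignment} is a function with domain $U$, and a \emph{team} is a finite set of assignments. A team $Y$ satisfies
\begin{itemize}
\item the \emph{inclusion atom} $\bar x\subseteq\bar y$ if for each $s\in Y$ some $s'\in Y$ has $s'(\bar y)=s(\bar x)$;
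\item the \emph{anonymity atom} $\anon{\bar x}{\bar y}$ if for each $s\in Y$ some $s'\in Y$ has $s'(\bar x)=s(\bar x)$ and $s'(\bar y)\ne s(\bar y)$.
\end{itemize}
Both atoms are preserved under unions of teams.

Throughout, each side of an inclusion atom is a nonempty tuple of distinct variables. The two sides may overlap. We identify $x_1\dots x_k\subseteq y_1\dots y_k$ with the partial injection $x_i\mapsto y_i$. Partial injections of $U$ are called \emph{maps}, and the \emph{arity} of a map is the size of its domain.

A \emph{pattern} is a function $p$ whose domain is a subset of $U$. It \emph{occurs} in $Y$ if some $s\in Y$ extends it. A map $\sigma$ acts on patterns by $\sigma p=p\circ\sigma^{-1}$. Thus $Y\models\sigma$ if and only if $\sigma s$ occurs in $Y$ for every $s\in Y$.

For a set $\Sigma$ of maps, let $\Sigma^*$ be the closure of $\Sigma\cup\{\mathrm{id}_U\}$ under composition and restriction. Its members are the restrictions of products of members of $\Sigma$. A team that satisfies $\Sigma$ satisfies $\Sigma^*$, and in fact $\Sigma^*$ is the set of all consequences of $\Sigma$ \cite{CFP84}. For fixed $U$ and $\Sigma$ we study the function
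\[
Z_\Sigma(X)=|\{Y\subseteq X: Y\models\Sigma\}|.
\]

\subsection{Counting problems}

Clearly $Z_\Sigma\in\cP$. Hardness refers to polynomial-time Turing reductions. An \emph{FPTAS} is a deterministic algorithm that approximates a function within a factor $1\pm\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

For a graph $G$ let $I_G(\lambda)=\sum_W\lambda^{|W|}$, where $W$ ranges over the independent sets. We use two facts about cubic graphs.
\begin{description}
\item[(F1)] Computing $I_G(1)$ is $\cP$-hard \cite{Gre00,XZZ07}.
\item[(F2)] For every sufficiently large integer $\lambda$, approximating $I_G(\lambda)$ within a factor $10$ is $\np$-hard.
\end{description}
To see (F2), let $G$ have $n$ vertices and independence number $a\geq n/4$. Then $\lambda^a\le I_G(\lambda)\le 2^n\lambda^a$. It is $\np$-hard to approximate $a$ within some constant factor greater than $1$ \cite{AK00,CC06}, and (F2) follows.

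\subsection{An approximable counting problem on graphs}

\begin{definition}
A \emph{network} $H$ is a finite multigraph, loops allowed, with a rational weight $w_e\ge1$ on each edge. Some vertices of degree one are declared \emph{free}. At every other vertex the half-edges are partitioned into \emph{ports}. A port is \emph{active} in an edge set $F$ if it contains a half-edge of a member of $F$. The set $F$ is \emph{admissible} if no vertex has exactly one active port. Let
\[
Z(H)=\sum_{F\text{ admissible}}\ \prod_{e\in F}w_e .
\]
\end{definition}

\begin{theorem}\label{thm:net}
There is an FPTAS for $Z(H)$.
\end{theorem}

We first prove a lemma about the closed disc
\[
D=\{u\in\mathbb C: 3|u|^2-\re u\le1\}=\{u:|u-1/6|\le\sqrt{13}/6\}.
\]
It uses the Grace--Walsh--Szeg\H{o} theorem \cite{RS02}: if $f$ is symmetric and multiaffine and $u_1,\dots,u_d$ lie in a disc, then $f(u_1,\dots,u_d)=f(u,\dots,u)$ for some $u$ in that disc.

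\begin{lemma}\label{lem:disc}
\begin{enumerate}
\item If $u_1,u_2\in D$, then $u_1u_2$ lies in the interior of $D$.
\item If $d\ge3$ and $u_1,\dots,u_d\in D$, then $\sum_i(1-u_i)\prod_{j\ne i}u_j\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $u_i=(1+\sqrt{13}\,\xi_i)/6$ with $|\xi_i|\le1$. Then
\[
36(u_1u_2-1/6)=13\xi_1\xi_2+\sqrt{13}(\xi_1+\xi_2)-5.
\]
By the maximum principle we may take $\xi_1=e^{i(\phi+\psi)}$ and $\xi_2=e^{i(\phi-\psi)}$. The squared modulus is then
\[
(8\cos\phi+2\sqrt{13}\cos\psi)^2+324\sin^2\phi\le128\cos^2\phi+104+324\sin^2\phi\le428.
\]
This is less than $(6\sqrt{13})^2=468$.

2. We may assume that all $u_i$ equal some $u\in D$, and the case $u=0$ is clear. Putting $y=1/u$, we must show that every root of $y^d-dy+d$ satisfies $|y|^2+\re y<3$.

For $d=3$ there is exactly one real root $-\rho$, and $2<\rho<2.2$. It gives $\rho^2-\rho<3$. The other two roots have $|y|^2=3/\rho$ and $\re y=\rho/2$, whose sum is less than $2.6$.

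For $d=4$ there is no real root. Factor the polynomial over the reals as $(y^2-ay+b)(y^2+ay+b')$ with $a>0$. Comparing coefficients gives $b=(a^2-4/a)/2$, $b'=(a^2+4/a)/2$ and $a^6-16a^2-16=0$. Hence $4<a^2<5$. The two values of $|y|^2+\re y$ are $b+a/2<2.8$ and $b'-a/2<2.5$.

For $d\ge5$, suppose that a root has $x+\re y\ge3$, where $x=|y|^2$. Then $x^d=d^2|y-1|^2\le d^2(3x-5)$, so $x>5/3$. On this range $x^d/(3x-5)$ is least at $x=5d/(3d-3)$. There it exceeds $e(5/3)^d(d-1)/5$, which is greater than $d^2$ for $d\ge5$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
\emph{Simplification.} The edges at a vertex with a single port belong to no admissible set. Delete them, discard empty ports and isolated vertices, and repeat.

Next, while a port contains two half-edges, move them to a new \emph{or-vertex}. Join this vertex to the port by a new edge of weight $1$, which must be chosen exactly when at least one of the two is chosen. Now all ports are singletons.

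A vertex of degree two forces its edges to be chosen together. Merge them and multiply their weights. If they are a single loop $e$, remove the vertex and record the factor $1+w_e$.

What remains are free vertices, or-vertices, and vertices of degree $d\ge3$ that forbid choosing exactly one half-edge. Let $E$ be the set of edges. Regard the $0$-$1$ constraint $f_v$ at a vertex of degree $d$ as a multilinear form on $(\mathbb C^2)^d$, with coordinate $0$ standing for an absent edge. At the vectors $(u_i,1-u_i)$, the three kinds of forms take the values
\begin{equation}\label{eq:forms}
1,\qquad u_0u_1u_2+(1-u_0)(1-u_1u_2),\qquad 1-\sum_i(1-u_i)\prod_{j\ne i}u_j .
\end{equation}

\emph{Change of basis.} Consider the Hermitian form $Q(x_0,x_1)=|x_1|^2-|x_0|^2+3\re(x_0\overline{x_1})$. Its matrix has real orthonormal eigenvectors $e_0,e_1$, with eigenvalues $\sqrt{13}/2$ and $-\sqrt{13}/2$. Let $C_\eta$ be the set of nonzero multiples of the vectors $e_0+\zeta e_1$ with $|\zeta|\le1+\eta$. Then $C_0$ is the set of nonzero vectors with $Q\ge0$. We have $Q(1,-1)<0$ and $Q(u,1-u)=1+\re u-3|u|^2$. So $C_0$ consists of the nonzero multiples of $(u,1-u)$ for $u\in D$.

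No form in \eqref{eq:forms} vanishes on arguments from $C_0$. For the third form this is Lemma~\ref{lem:disc}(2). The second is the bilinear product of $(u_0,1-u_0)$ and $(u_1u_2,1-u_1u_2)$. By Lemma~\ref{lem:disc}(1) it is a nonzero multiple of $1+\zeta\zeta'$ with $|\zeta|\le1$ and $|\zeta'|<1$.

Call a vertex \emph{large} if its degree is at least $40$, and \emph{small} otherwise. By compactness there is an absolute constant $0<\eta\le0.1$ with two properties: the forms of small vertices do not vanish on $C_\eta$, and every vector of $C_\eta$ is a multiple of some $(u,1-u)$ with $|u|\le0.8$.

At a large vertex write $f_v=g_v-h_v$, where $g_v$ is the constraint that is always true and $h_v$ is the constraint ``exactly one''. If $|\tau|\le(1+\eta)^d$, then $g_v-\tau h_v$ does not vanish on $C_\eta$, because $1.1^d\cdot1.8\,d\cdot0.8^{d-1}<1$ for $d\ge40$.

Absorb each weight $w_e$ into one end of $e$ by applying $\operatorname{diag}(1,w_e)$ to the corresponding argument. This matrix maps $C_\eta$ into itself, since $\{z:(1,z)\notin C_\eta\}$ is a disc containing $0$ and $w_e\geq 1$. So all the nonvanishing statements remain true.

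\emph{A zero-free polynomial.} Let $f_v^t=g_v-t^{\deg v}h_v$ for large $v$ and $f_v^t=f_v$ for small $v$. For $J\subseteq E$, let $f^t_v[J]$ be the value of $f_v^t$ with $e_1$ at the half-edges of $J$ and $e_0$ at the others. Define
\[
\Phi(t)=\sum_{J\subseteq E}t^{|J|}\prod_vf_v^t[J].
\]
Since $e_0e_0^{T}+e_1e_1^{T}$ is the identity matrix, $\Phi(1)$ is the sum we want.

Let $|t|\le1+\eta$. Give each half-edge a variable $\zeta$ and evaluate $\prod_vf_v^t$ at the vectors $e_0+\zeta e_1$. The result is multiaffine and has no zero when all $|\zeta|\le1+\eta$. Fix all variables except the two of one edge, and write it as $c_0+c_1\zeta+c_2\zeta'+c_3\zeta\zeta'$. Setting $\zeta=\zeta'$ and considering the product of the roots gives $|c_0|>(1+\eta)^2|c_3|$. Hence $c_0+tc_3\ne0$. Making this replacement for every edge in turn shows that $\Phi(t)\ne0$.

The degree of $\Phi$ is at most $3|E|$. By factoring $\Phi$, we see that the Taylor series of $\log(\Phi(t)/\Phi(0))$, truncated after degree $m$, has error at most $3|E|(1+\eta)^{-m}/\eta$ at $t=1$. So it suffices to compute $m=O(\log(|E|/\varepsilon))$ coefficients.

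\emph{Computing the coefficients.} An \emph{object} is an edge, of cost $1$, or a large vertex $v$, of cost $\deg v$. Two edges are adjacent if they share a small vertex, and a large vertex is adjacent to its edges. Expanding the forms $f_v^t$ gives $\Phi(t)/\Phi(0)=\sum_Ja_Jt^{\mathrm{cost}(J)}$, where $J$ now ranges over sets of objects. Each $g_v$ is a product of linear forms. Therefore $a_J$ is the product of the numbers $a_{J'}$ over the connected components $J'$ of $J$.

Let
\[
\Phi_J=\sum_{J'\subseteq J}a_{J'}t^{\mathrm{cost}(J')},\qquad
\ell_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\log\Phi_{J'} .
\]
Then $\log(\Phi(t)/\Phi(0))=\sum_J\ell_J$ as formal power series. If each object is given its own variable in place of $t$, then $\ell_J$ collects the monomials whose set of variables is exactly $J$. So $\ell_J$ is divisible by $t^{\mathrm{cost}(J)}$, and it is zero if $J$ is disconnected.

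Thus only connected sets of cost at most $m$ matter. An object of cost $c$ has at most $80c$ neighbours. Hence such a set can be explored from one of its members by at most $80m$ binary decisions. We can list all these sets and compute their contributions in time $2^{O(m)}$ times a polynomial, using exact arithmetic in a fixed number field.
\end{proof}

\section{A trichotomy for conjunctions of inclusion atoms}\label{sec:main}

Let $\Sigma^{>k}=\{\sigma\in\Sigma^*:\sigma\text{ has arity}>k\}^*$. A map $\sigma\in\Sigma^*$ of arity $k$ is \emph{essential} if $\sigma\notin\Sigma^{>k}$. By downward induction on the arity, the essential maps generate $\Sigma^*$. We call $\Sigma$ \emph{symmetric} if $\Sigma^*$ is closed under inverses. In that case so is every $\Sigma^{>k}$.

\begin{definition}
Let $\Sigma$ be symmetric and $S\subseteq U$. Two maps $\sigma,\tau\in\Sigma^*$ with domain $S$ are \emph{similar} if $\tau\sigma^{-1}\in\Sigma^{>|S|}$. The \emph{index} $\iota(S)$ is the number of similarity classes. The set $S$ is \emph{critical} if $\iota(S)\ge2$, that is, if it is the domain of an essential map.

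We call $\Sigma$ \emph{thin} if it is symmetric and every critical set is either comparable under inclusion with all critical sets, or is incomparable with exactly one and has index $2$.
\end{definition}

Note that $\iota(\sigma(S))=\iota(S)$ whenever $\sigma\in\Sigma^*$ is defined on all of $S$. Since $\Sigma^*$ is finite and computable, all these conditions are decidable.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a finite set of inclusion atoms in which no side of an atom repeats a variable.
\begin{enumerate}
\item If $\Sigma$ is symmetric and its critical sets form a chain, then $Z_\Sigma\in\fP$.
\item If $\Sigma$ is thin and its critical sets do not form a chain, then $Z_\Sigma$ is $\cP$-complete and has an FPTAS.
\item If $\Sigma$ is not thin, then $Z_\Sigma$ is $\cP$-complete. Moreover, for every $0<\delta\le1$ it is $\np$-hard to approximate $Z_\Sigma(X)$ within a factor $2^{|X|^{1-\delta}}$.
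\end{enumerate}
\end{theorem}

Figure~\ref{fig:ex} shows some instances. Its last two lines show that adding an atom can make the problem easier.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
formula & critical sets (index) & case\\ \hline\hline
$xy\subseteq yx$ & $xy\ (2)$ & 1\\ \hline
$x\subseteq y\wedge y\subseteq x$ & $x,y\ (2)$ & 2\\ \hline
$xy\subseteq yx\wedge yz\subseteq zy$ & $xy,yz\ (2)$ & 2\\ \hline
$x\subseteq y$ & not symmetric & 3\\ \hline
$x\subseteq y\wedge y\subseteq z\wedge z\subseteq x$ & $x,y,z\ (3)$ & 3\\ \hline
$xyz\subseteq yzx\wedge xy\subseteq yx$ & $xyz\ (3)$; $xy,yz,xz\ (2)$ & 3\\ \hline
$xyz\subseteq yzx\wedge xy\subseteq yx\wedge xyz\subseteq yxz$ & $xyz\ (6)$ & 1\\ \hline
\end{tabular}
\caption{Examples for Theorem~\ref{thm:main}.}\label{fig:ex}
\end{figure}

\begin{example}\label{ex:digraph}
A team over $\{x,y\}$ is the arc set of a digraph. A subteam satisfies $x\subseteq y\wedge y\subseteq x$ if each vertex has a chosen incoming arc exactly when it has a chosen outgoing arc. So the count is $Z(H)$ for the network in which the incoming arcs of a vertex form one port and its outgoing arcs another.
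\end{example}

\subsection{The algorithms}

Let $\Sigma$ be symmetric, and let $p$ be a pattern with critical domain $S$. The \emph{block} of $p$ is the set of patterns $\sigma p$ with $\sigma\in\Sigma^*$ and $\dom\sigma=S$. Allowing only $\sigma\in\Sigma^{>|S|}$ gives the \emph{port} of $p$. A block has bounded size and is partitioned into at most $\iota(S)$ ports. A port is \emph{active} in $Y$ if one of its patterns occurs in $Y$. A block is \emph{balanced} if all or none of its ports are active.

\begin{lemma}\label{lem:blocks}
$Y\models\Sigma$ if and only if every block is balanced in $Y$.
\end{lemma}

\begin{proof}
The forward direction is clear. For the converse we show that $Y\models\sigma$ for all $\sigma\in\Sigma^*$, by downward induction on the arity $k$. By the induction hypothesis $Y\models\Sigma^{>k}$, so we may assume that $\sigma$ is essential. For $s\in Y$, the pattern $\sigma s$ lies in the block of $s|_{\dom\sigma}$. Hence its port is active. Since $Y\models\Sigma^{>k}$, every pattern of that port occurs in $Y$.
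\end{proof}

\begin{proposition}\label{prop:alg}
If $\Sigma$ is thin, then $Z_\Sigma$ has an FPTAS. If moreover the critical sets form a chain, then $Z_\Sigma\in\fP$.
\end{proposition}

\begin{proof}
The critical sets fall into \emph{layers} $L_1,\dots,L_r$, each a single set or an incomparable pair. We order the layers so that, for $i<j$, each member of $L_i$ is properly contained in each member of $L_j$. Critical sets of equal size lie in the same layer, so every block belongs to one layer.

For $s\in X$ let $\pi_i(s)$ be the multiset of the ports of $s|_S$ for $S\in L_i$. Suppose that $s$ and $s'$ extend patterns of the same block of layer $j$. We claim that $\pi_i(s)=\pi_i(s')$ for all $i<j$. Indeed, $s'$ extends $\sigma s$ for some $\sigma\in\Sigma^*$ with domain in $L_j$. This map permutes the members of $L_i$, and its restriction to $S\in L_i$ lies in $\Sigma^{>|S|}$.

A \emph{$j$-class} is a class of $X$ under equality of $(\pi_1,\dots,\pi_j)$. For a $j$-class $C$, let $z_j(C)$ be the number of subteams of $C$ in which all blocks of layers above $j$ are balanced. Then $z_r(C)=2^{|C|}$, and $z_0(X)=Z_\Sigma(X)$ by Lemma~\ref{lem:blocks}.

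Let a $(j-1)$-class $C$ consist of the $j$-classes $C_1,\dots,C_h$. By the claim, a block of a layer above $j$ concerns at most one $C_i$. In layer $j$, a nonempty subteam of $C_i$ activates exactly the ports in $\pi_j(C_i)$. Hence
\begin{equation}\label{eq:rec}
z_{j-1}(C)=\sum_F\ \prod_{i\in F}\bigl(z_j(C_i)-1\bigr),
\end{equation}
where $F\subseteq\{1,\dots,h\}$ ranges over the sets that balance all blocks of layer $j$.

If $|L_j|=1$, each $C_i$ lies in one port, and \eqref{eq:rec} equals
\[
\prod_{\text{blocks }B}\Bigl(1+\prod_{\text{ports }K\text{ of }B}\Bigl(\prod_{C_i\text{ in }K}z_j(C_i)-1\Bigr)\Bigr).
\]
This gives the exact algorithm for chains.

If $|L_j|=2$, every block of layer $j$ has at most two ports. Form a network with one edge of weight $z_j(C_i)-1$ for each $C_i$ with $z_j(C_i)\ge2$. Its half-edges lie in the ports $\pi_j(C_i)$. Blocks with two ports become vertices. A block with one port is always balanced, so its half-edges end in free vertices. Then \eqref{eq:rec} is the value $Z$ of this network, and Theorem~\ref{thm:net} applies.

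The weights are known only approximately. An estimate of the integer $z_j(C_i)$ with relative error $\varepsilon'<1/4$ decides whether it equals $1$. If it does not, we obtain the weight with relative error $2\varepsilon'$, raising the estimate to $1$ if necessary. The sum \eqref{eq:rec} then changes by a factor within $(1\pm2\varepsilon')^{|X|}$. As $r$ is fixed, inverse polynomial accuracy suffices at every layer.
\end{proof}

\subsection{Tools for the lower bounds}

The first tool lets us treat some patterns as if they were always present. Let $P$ be a finite set of patterns whose domains are proper subsets of $U$, and suppose that $P$ is closed under the action of $\Sigma^*$. Let $Z_P(X)$ be the number of $Y\subseteq X$ such that, for all $s\in Y$ and $\sigma\in\Sigma^*$, the pattern $\sigma s$ occurs in $Y$ or lies in $P$. It is enough to check this for essential $\sigma$, because these maps generate $\Sigma^*$.

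\begin{lemma}\label{lem:grant}
Given $X$ and $P$, one can compute $Z_P(X)$ in polynomial time with an oracle for $Z_\Sigma$. An oracle that approximates $Z_\Sigma$ within a factor $2$ gives $Z_P(X)$ within a factor $5$.
\end{lemma}

\begin{proof}
We use the padding construction of \cite{CFP84}. Let $c=|\Sigma^*|$, let $h$ be a parameter, and let $M=2^{c+1}h$. For $p\in P$ and $j\le M$ take a new value $*_{p,j}$. Let $B_{p,j}$ consist of the patterns $\sigma p$, for $\sigma\in\Sigma^*$, each completed to an assignment by $*_{p,j}$. This team satisfies $\Sigma$ and has at most $c$ members, all of which use $*_{p,j}$. Let $B$ be the union of these teams.

Call a satisfying subteam of $B$, or of $X\cup B$, \emph{full} if for each $p\in P$ it contains some $B_{p,j}$. Suppose that a satisfying subteam $W$ contains no $B_{p,j}$ for a given $p$. Adding any $h$ of these teams gives a satisfying subteam. The result determines which teams were added, and it determines $W$ up to $2^{ch}$ choices. Since $\binom Mh\ge2^{(c+1)h}$, such $W$ form at most a fraction $2^{-h}$ of the satisfying subteams. So all but a fraction $|P|2^{-h}$ are full.

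In a full subteam, the patterns without new values that occur in its $B$-part are exactly those of $P$. Patterns with a new value do not occur in $X$. Hence the full subteams of $X\cup B$ are exactly the unions of a team counted by $Z_P(X)$ and a full subteam of $B$. It follows that $Z_\Sigma(X\cup B)/Z_\Sigma(B)$ is within a factor $(1-|P|2^{-h})^{\pm1}$ of the integer $Z_P(X)\le2^{|X|}$. Take $h=|X|+|P|+4$.
\end{proof}

The second tool isolates some of the atoms and builds a rigid team for those above them.

\begin{definition}
Let $\calS$ be a nonempty antichain of nonempty proper subsets of $U$, and let $k$ be the least size of a member. Let $\Delta$ be the set of essential maps of arity at least $k$ whose domain is not in $\calS$, and let $\Gamma=\Delta^*$. We call $\calS$ a \emph{window} if:
\begin{description}
\item[(W1)] $\sigma(S)\in\calS$ whenever $S\in\calS$ and $\sigma\in\Sigma^*$ is defined on all of $S$;
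\item[(W2)] $\Delta$ is closed under inverses;
\item[(W3)] no map in $\Sigma^*$ sends the whole domain of a member of $\Delta$ into a member of $\calS$.
\end{description}
\end{definition}

Herwig's theorem \cite{Her95} states that every finite relational structure $\mathfrak A$ is an induced substructure of a finite structure $\mathfrak B$ such that each partial automorphism of $\mathfrak A$ extends to an automorphism of $\mathfrak B$.

\begin{lemma}\label{lem:unit}
For every window there is a nonempty team $N$ of injective assignments such that:
\begin{enumerate}
\item $N\models\Gamma$, and no proper nonempty subteam of $N$ satisfies $\Gamma$;
\item $t'^{-1}\circ t\in\Gamma$ for all $t,t'\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (W2), $\Gamma$ partitions the tuples of distinct variables into orbits. Let $\mathfrak A$ have universe $U$ and one relation for each orbit. Every $\gamma\in\Gamma$ is a partial automorphism of $\mathfrak A$, so it extends to an automorphism $\hat\gamma$ of $\mathfrak B$. Let $N_0=\{g|_U:g\in\mathrm{Aut}(\mathfrak B)\}$.

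If $t=g|_U$, then $(g\hat\gamma^{-1})|_U$ extends $\gamma t$. Thus $N_0\models\Gamma$. If $t(\bar x)=t'(\bar y)$ for $t,t'\in N_0$, then an automorphism sends $\bar x$ to $\bar y$, so these tuples lie in the same orbit. This gives the second property. Let $N$ be a minimal nonempty subteam of $N_0$ that satisfies $\Gamma$.
\end{proof}

Fix one such $N$ for each window. A \emph{unit} is a copy of $N$ under an injective renaming of values. Its \emph{faces} are the sets $t(S)$ with $t$ in the unit and $S\in\calS$. By Lemma~\ref{lem:unit}(2) and (W1), the faces of a unit form an antichain. By Lemma~\ref{lem:unit}(2) and (W3), no set $t(\dom\sigma)$ with $\sigma\in\Delta$ lies inside a face of the unit.

For a face $A$, consider all bijections from members of $\calS$ onto $A$. Their orbits under $\Gamma$ are the \emph{slots} of $A$. Write $K\to K'$ if a map of $\Sigma^*$ sends a pattern of slot $K$ to one of slot $K'$. This is a preorder. By Lemma~\ref{lem:unit}, the patterns with range $A$ that occur in a unit with face $A$ form exactly one slot. We say that the unit \emph{occupies} this slot.

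\begin{definition}
An \emph{assembly} is a finite family of units such that:
\begin{description}
\item[(A1)] the values common to two units lie inside a face of each of them;
\item[(A2)] no face of a unit is properly contained in a face of another.
\end{description}
Some faces are declared \emph{nodes}. At each node, a set of slots closed under $\to$ is declared \emph{granted}. A \emph{solution} is a set $F$ of units such that, at every node, if a member of $F$ occupies $K$ and $K\to K'$, then $K'$ is granted or is occupied by a member of $F$.
\end{definition}

\begin{lemma}\label{lem:assembly}
From an assembly one can compute in polynomial time $X$ and $P$ such that $Z_P(X)$ is the number of its solutions.
\end{lemma}

\begin{proof}
Let $X$ be the union of the units. They are disjoint by (A1), since a face has fewer than $|U|$ values. Let $P$ be the closure under $\Sigma^*$ of the following patterns:
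\begin{itemize}
\item those of size less than $k$ that occur in $X$;
\item the patterns $s|_S$ with $s\in X$ and $S\in\calS$ such that $s(S)$ is not a node;
\item those in granted slots.
\end{itemize}
The range of a pattern of $P$ of size at least $k$ lies inside a face. By (A2), a pattern in a slot of a node belongs to $P$ exactly when the slot is granted.

Consider the requirement that $\sigma s$ occurs in $Y$ or lies in $P$, for essential $\sigma$. It always holds if $\sigma$ has arity less than $k$.

Let $\sigma\in\Delta$. The range of $\sigma s$ lies in no face of the unit of $s$. By (A1) it is not contained in the values of any other unit. So $\sigma s\notin P$, and $\sigma s$ can occur only in the unit of $s$. By Lemma~\ref{lem:unit}(1), these requirements say exactly that $Y$ is a union of units.

Finally let $\dom\sigma=S\in\calS$. The requirement always holds if $s(S)$ is not a node. At a node it says that the slot of $\sigma s$ is granted or is occupied by a chosen unit. The same description applies to every $\sigma\in\Sigma^*$ with domain $S$. So the teams counted by $Z_P(X)$ are the unions of solutions.
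\end{proof}

We build assemblies by two operations.

\medskip\noindent\textbf{Attaching.}
Given a face $A$ of an assembly, add a unit that has $A$ as a face and whose other values are new. By choosing the renaming, we can make it occupy any slot of $A$. Condition (A1) is preserved, since the new unit shares only values of $A$. Each of its other faces contains a new value, and an old face inside such a face would be a proper subset of $A$. So (A2) is preserved, and these faces belong to no other unit. An attached unit whose other faces are not nodes is called a \emph{cap}.

\medskip\noindent\textbf{Gluing.}
Call a face \emph{open} if it is not a node and belongs to only one unit. Let $R$ be an assembly. Let $p_1,\dots,p_d$ be patterns that occur in $R$, have a common domain $S\in\calS$, and have open faces as ranges. We call them \emph{terminals} if they agree on some $I\subsetneq S$ and the values $p_i(x)$, for $i\le d$ and $x\in S\setminus I$, are pairwise distinct.

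For a simple $d$-regular graph $G$, form $R[G]$ from one copy $R_v$ of $R$ for each vertex $v$. All copies keep the values $p_1(I)$. If $e$ is the $i$-th edge at $v$, then $R_v$ renames $p_i(x)$ to $(e,x)$ for $x\in S\setminus I$. All other values of $R_v$ are private to it.

The values common to $R_v$ and $R_{v'}$ lie inside a terminal face of each. They fill that face only if $vv'$ is an edge. So (A1) for $R[G]$ follows from (A1) for $R$. By (A2) for $R$, a face of $R_v$ that lies within the values of $R_{v'}$ must be the terminal face of an edge $vv'$. This gives (A2) for $R[G]$. It also shows that the only faces shared by different copies are these \emph{edge faces}. Each of them belongs to two units, which occupy the same slot.

\subsection{The reductions}

Below, $G$ has $n$ vertices and $m$ edges. For a vertex set $W$, let $j_e(W)$ be the number of ends of $e$ outside $W$, and put
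\[
\Psi_W(\beta)=\prod_e\bigl(1+(2^{j_e(W)}-1)\beta\bigr).
\]
If $G$ is cubic, the coefficient of $\beta^m$ in $\Psi_W$ is $3^{m-3|W|}$ when $W$ is independent, and $0$ otherwise.

\begin{proposition}\label{prop:asym}
If $\Sigma$ is not symmetric, then $Z_\Sigma$ is $\cP$-hard, and it is $\np$-hard to approximate within a factor $2$.
\end{proposition}

\begin{proof}
Let $k$ be the largest arity of a map in $\Sigma^*$ whose inverse is not in $\Sigma^*$. Such a map does not permute its domain, since the inverse of a permutation is one of its powers. So $k<|U|$, and the family of all $k$-element subsets of $U$ is a window.

Applying such a map to an injective pattern gives slots with $K\to K'$ but not $K'\to K$. Choose a pair of this kind with no slot strictly between them. Let $p\in K$ and $\sigma p\in K'$, where $\sigma\in\Sigma^*$ maps $S=\dom p$ onto $S'$. As before, $S\ne S'$.

Fix $t\in N$. Regard a unit as an \emph{arc} whose \emph{head} is its copy of $t|_S$ and whose \emph{tail} is its copy of $t|_{S'}$. Each node will be the range of an injective pattern $q$ with domain $S$. Its incoming arcs have head $q$, and its outgoing arcs have tail $\sigma q$. Up to renaming, their slots are $K$ and $K'$.

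Grant all slots of the node from which $K'$ is not reachable. Attach one cap at each slot other than $K,K'$ that is equivalent to one of them. Every slot reachable from $K$ is granted or is equivalent to $K$ or $K'$. So in a solution the caps are determined by the arcs. The only remaining condition is that a chosen incoming arc requires a chosen outgoing arc.

Build $R$ by attaching. It has a central node with three incoming arcs, and a directed path of $L$ arcs that leaves this node. The inner vertices of the path are nodes, and its last head is not. The tails of the three incoming arcs are terminals, with $I=S\cap S'$. For cubic $G$, form $R[G]$. Make each edge face a node, and attach to it $h$ incoming arcs whose tails are not nodes.

The chosen arcs of a path form a final segment. There are $L$ final segments that omit the first arc, and one that contains it. Let $W$ be the set of vertices of $G$ whose first arc is omitted. The number of solutions is then
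\[
\sum_WL^{|W|}\Psi_W(2^h).
\]
As a polynomial in $2^h$, this has degree $m$ and leading coefficient $3^mI_G(L/27)$.

Take $L=27$ and interpolate over $h=0,\dots,m$. Lemmas~\ref{lem:grant} and~\ref{lem:assembly} and (F1) give $\cP$-hardness. For approximation take $L=27\lambda$ and the least $h$ with $2^h\ge(L+1)^n4^m$. This bounds the sum of the coefficients, so the count is within a factor $2$ of $2^{hm}3^mI_G(\lambda)$. Now apply the same lemmas and (F2).
\end{proof}

From now on $\Sigma$ is symmetric, windows consist of critical sets, and no slot is granted. The relation $\to$ is then an equivalence. We use only one class of slots at each node. A solution must occupy all or none of the slots in that class.

For a face $t(S)$, the class of the occupied slot has at least $\iota(S)\ge2$ members. To see this, write a map $\gamma\in\Gamma$ with domain in $\calS$ as a restriction of a product of members of $\Delta$. By (W1) every factor has greater arity than $\gamma$. So dissimilar maps send $t|_S$ to different slots.

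Suppose that only one slot of a node is occupied. To \emph{load} the node with $2^h-1$, where $h\geq1$, attach $h$ caps at a second slot of its class and one cap at each remaining slot of the class. The caps contribute the factor $2^h-1$ if a unit in the first slot is chosen, and the factor $1$ otherwise.

Call a window \emph{branching} if $N$ has at least three faces, or if $N$ has two faces and some member of the window has index at least $3$.

\begin{proposition}\label{prop:sym}
\begin{enumerate}
\item If $N$ has at least two faces for some window, then $Z_\Sigma$ is $\cP$-hard.
\item If some window is branching, then $Z_\Sigma$ is $\np$-hard to approximate within a factor $2$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Take three copies of $N$ that keep the values of one face and are otherwise disjoint. Make that face a node and load it with $\alpha$. The three copies of a pattern on a second face are terminals. Glue along a cubic graph $G$, make each edge face a node, and load it with $\beta$.

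The units other than caps correspond to the half-edges of $G$. A set of half-edges has weight $\alpha$ for each vertex it touches and $\beta$ for each edge it touches. Write the factor of a vertex as $\alpha+(1-\alpha)[\text{untouched}]$ and expand. The number of solutions is
\[
\sum_W\alpha^{n-|W|}(1-\alpha)^{|W|}\Psi_W(\beta).
\]
Interpolation in $\alpha$ and $\beta$ recovers this polynomial. The polynomials $\alpha^{n-i}(1-\alpha)^i$ are linearly independent. So the coefficient of $\beta^m$ gives the number of independent sets of each size. Apply Lemmas~\ref{lem:grant} and~\ref{lem:assembly} and (F1).

2. Start with one unit and repeat the following step. Make an open face a node, and attach one unit at every other slot of its class. The assembly always has exactly two solutions, namely no units and all units.

Let $N$ have $f$ faces. A step at a class of size $c$ changes the number of open faces by $(c-1)(f-1)-1\ge0$. The change is zero only if $c=f=2$. In that case the new open face has a class of size at least $3$, because the window is branching. So the number of open faces can be made arbitrarily large.

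Choose an occurring pattern on each open face, and keep patterns with a common domain. By the sunflower lemma \cite{ER60}, any sufficiently large family of sets of a fixed size has a large subfamily whose pairwise intersections all equal one set. Apply this to the ranges, and then keep patterns that place the common values in the same positions. For each fixed $d$, this gives a fixed assembly $R$ with $d$ terminals and exactly two solutions.

Glue $R$ along a $d$-regular graph $G$, make the edge faces nodes, and load each with $\beta=2^{n+1}-1$. The number of solutions is
\begin{equation}\label{eq:cover}
\sum_W\beta^{\,|\{e\,:\,e\text{ meets }W\}|}.
\end{equation}
Vertex covers are the complements of independent sets. So this sum lies between $\beta^mI_G(1)$ and $\beta^m(I_G(1)+1)$.

Given a cubic graph $G_0$, obtain $G$ by replacing each vertex with $g$ independent copies and each edge with a complete bipartite graph. Then $G$ is $3g$-regular and $I_G(1)=I_{G_0}(2^g-1)$. Fix $g$ large, and apply Lemmas~\ref{lem:grant} and~\ref{lem:assembly} and (F2).
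\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

It remains to find the windows that Proposition~\ref{prop:sym} requires.

\begin{lemma}\label{lem:faces}
Let $\Sigma$ be symmetric, let $\calS$ be a window, let $T$ be the domain of a member of $\Delta$, and let $t\in N$.
\begin{enumerate}
\item Let $\sigma,\tau\in\Sigma^*$ be dissimilar maps with domain $T$. If $t',t''\in N$ extend $\sigma t$ and $\tau t$ respectively, then their common values are exactly $t(T)$.
\item If exactly $o$ members of $\calS$ are not contained in $T$, then $N$ has at least $|\calS|+(\iota(T)-1)\,o$ faces.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The map $t''^{-1}\circ t'$ lies in $\Sigma^*$ and extends $\tau\sigma^{-1}$. If the extension were proper, then $\sigma$ and $\tau$ would be similar.

2. Write a map $\sigma\in\Sigma^*$ with domain $T$ as a restriction of a product of essential maps. By (W3) all the factors are in $\Delta$. So $\sigma\in\Gamma$, and $\sigma t$ has an extension in $N$.

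Choose one such extension for a representative of each similarity class. By (W1) and symmetry, $T$ and $\sigma(T)$ contain equally many members of $\calS$. So each chosen assignment has $|\calS|-o$ faces inside $t(T)$ and $o$ other faces. By part 1, no two of the chosen assignments share one of these other faces.
\end{proof}

\begin{lemma}\label{lem:window}
Let $\Sigma$ be symmetric. If its critical sets do not form a chain, then $N$ has at least two faces for some window. If $\Sigma$ is not thin, then some window is branching.
\end{lemma}

\begin{proof}
Let $S,T$ be incomparable critical sets with $k=|S|\le|T|$. The family $\calS_k$ of critical sets of size $k$ is a window. Its unit has at least two faces. This is clear if $|T|=k$, and otherwise it follows from Lemma~\ref{lem:faces}(2). This proves the first claim.

Now assume that no window is branching. We show that $\Sigma$ is thin. For $S,T$ as above, the unit of $\calS_k$ has exactly two faces. Hence all members of $\calS_k$ have index $2$, and by Lemma~\ref{lem:faces}(2) so does $T$. This is the condition on indices.

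Suppose that some critical set is incomparable with two others. Let $S$ be a smallest member of this triple, and let $k=|S|$. If $|\calS_k|\ge2$, then $|\calS_k|=2$, and by Lemma~\ref{lem:faces}(2) both members lie inside every larger critical set. But then the triple contains a larger set, and no member of size $k$ is incomparable with a larger member. This is impossible, so $\calS_k=\{S\}$.

Consequently, every map in $\Sigma^*$ whose domain or range contains $S$ sends $S$ onto itself. Let $\calT$ be the family of critical sets of size greater than $k$ that do not contain $S$. It is nonempty and closed under taking images by maps of $\Sigma^*$.

We claim that $\calT$ is an antichain. Suppose that $T_2\subsetneq T_1$ are in $\calT$, and let $\sigma_i$ be an essential map with domain $T_i$. In the unit of the window $\{S\}$, take $t$ and extensions $t_i$ of $\sigma_it$. The map $\sigma_1|_{T_2}$ is similar to the identity, so it is not similar to $\sigma_2$. By Lemma~\ref{lem:faces}(1), the pair $t,t_1$ has common values $t(T_1)$, and each of the pairs $t,t_2$ and $t_1,t_2$ has common values $t(T_2)$. None of $T_1$, $T_2$, $\sigma_2(T_2)$ contains $S$. Therefore $t(S)$, $t_1(S)$ and $t_2(S)$ are three different faces, a contradiction.

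It follows that $\{S\}\cup\calT$ is a window. Indeed, its set $\Delta$ consists of the essential maps whose domain properly contains $S$, and all images of such a domain again properly contain $S$. As this window is not branching, $\calT$ has just one member $T$. The triple must then be $S,T,T'$, where $T'\supsetneq S$ is incomparable with $T$. Apply Lemma~\ref{lem:faces}(2) to the window $\{S,T\}$ and the set $T'$. It gives at least three faces, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:alg} gives the algorithms. Propositions~\ref{prop:asym} and~\ref{prop:sym} and Lemma~\ref{lem:window} give $\cP$-hardness in cases 2 and 3. They also give $\np$-hardness of approximation within a factor $2$ in case 3.

Finally, a union of $M$ copies of $X$ with disjoint values has $Z_\Sigma(X)^M$ satisfying subteams. Take $M=|X|^{\lceil1/\delta\rceil}$. An estimate for this union within a factor $2^{(M|X|)^{1-\delta}}$ has an $M$-th root within a factor $2$ of $Z_\Sigma(X)$.
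\end{proof}

\section{Deriving further counting results}\label{sec:further}

\subsection{Inclusion logic and probabilistic data}

The counting function of a formula, in the sense of \cite{HKMVY19,DKV22}, sends a structure to the number of nonempty teams that satisfy the formula. Let $\bar x$ list $U$. For the formula $R(\bar x)\wedge\bigwedge\Sigma$, this number is $Z_\Sigma(X)-1$, where $X$ is the relation $R$ viewed as a team. The weak fragment of inclusion logic, whose model checking is in NL \cite{HH19,DKV22}, therefore already contains an inapproximable formula.

\begin{corollary}
The counting function of $R(x,y)\wedge x\subseteq y$ is $\np$-hard to approximate within a factor $2$.
\end{corollary}

The exact part of the classification also holds for probabilistic data.

\begin{corollary}
Let $\Sigma$ be as in Theorem~\ref{thm:main}. Suppose that each $s\in X$ is kept independently with a given rational probability $p_s<1$. In case 1, the probability that the resulting team satisfies $\Sigma$ is computable in polynomial time. In the other cases computing it is $\cP$-hard, even if all $p_s=1/2$.
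\end{corollary}

\begin{proof}
Hardness is immediate. For the algorithm, start the recursion of Proposition~\ref{prop:alg} with $z_r(C)=\prod_{s\in C}(1+p_s/(1-p_s))$, and multiply the result by $\prod_{s\in X}(1-p_s)$.
\end{proof}

\subsection{The case of anonymity atoms}

\begin{proposition}
Consider counting the subteams of a team that satisfy a fixed formula.
\begin{enumerate}
\item For every conjunction of two anonymity atoms there is an FPTAS.
\item For $\anon{x}{x'}\wedge\anon{y}{y'}$ the problem is $\cP$-complete.
\item For $\anon{x}{x'}\wedge\anon{y}{w}\wedge\anon{z}{w}$ it is $\np$-hard to approximate within a factor $2$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. For each of the two atoms $\anon{\bar x}{\bar y}$, create one vertex for every value of $\bar x$, with one port for every accompanying value of $\bar y$. Each assignment is an edge of weight $1$ between its two ports. The satisfying subteams are the admissible sets, so Theorem~\ref{thm:net} applies.

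2. Replace each arc $e=(a,b)$ of a digraph by the assignments $(a,0,e,0)$ and $(b,1,e,1)$ to $(x,x',y,y')$. The second atom forces them to be chosen together. The first then states the condition of Example~\ref{ex:digraph}. Apply Theorem~\ref{thm:main}(2).

3. Give all assignments different values of $w$. A \emph{ring} is a cyclic sequence of an even number of assignments, in which consecutive members alternately share a value of $y$ and a value of $z$. These values are used nowhere else. The last two atoms force each ring to be chosen entirely or not at all.

Let $G$ be $d$-regular. For each vertex take a ring of $2d$ assignments, with $(x,x')=(e,0)$ in two of them for each incident edge $e$. For each edge $e$ take $n+1$ rings of two assignments with $(x,x')=(e,1)$. The number of satisfying subteams is \eqref{eq:cover}. Conclude as in Proposition~\ref{prop:sym}(2).
\end{proof}

\end{document}
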